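# Independence Characterizes Normalized Random Measures, Except at the Dirichlet Growth Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper characterizes normalized random measures (NRMs) without reference to a Poisson process or a total mass. The conditional distributions of an NRM on a set and on its complement are independent. We prove that a random probability measure with this property and no fixed atoms is an NRM, unless the number of clusters in $n$ observations is almost surely asymptotic to $\theta\log n$ for a constant $\theta\in(0,\infty)$. Independence of the kept and rejected parts in a single subsampling operation is already enough. For every $\theta$ we then construct an exception, arbitrarily close to the Dirichlet process, from a signed Lévy measure. One further condition on subsampling characterizes all NRMs. Finally, we extend the result to vectors of dependent random probability measures.

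## 1 Introduction

This paper asks which priors have the independence structure of a normalized random measure (NRM). NRMs [RLP03] are one of the main generalizations of the Dirichlet process; see [LPZ26] for a recent survey. Following [LGF10], Chen, Buntine and Ding [CBD12] build networks of dependent NRMs by superposition, subsampling and point transition, with power-law behaviour as a motivation. Their analysis of subsampling starts from the fact that the kept and rejected atoms form two independent NRMs. Could some other class of priors play the same role?

For unnormalized measures the answer is classical. Independence on disjoint sets forces a Poisson representation [Kin67], and so does independence under subsampling [Fic75, Neh14]. Both theorems use the actual sizes of the jumps. Normalizing the two parts separately discards the total mass and also the ratio of their masses, so neither theorem applies.

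We show that the Poisson representation is nevertheless forced at every growth rate except one. Exceptions exist precisely when the number of clusters grows like $\theta\log n$, as it does for the Dirichlet process. No homogeneity, moment or regular variation assumption is made.

Earlier independence characterizations single out small families, such as the Dirichlet process [Dok74] and the Pitman–Yor process [GHP09]. Others work inside the class of NRMs [JLP06]. On a finite simplex, our condition is Aitchison's complete subcompositional independence [Ait82]. Subsampling of mass partitions and of gap sequences is studied in [SVW12], which asks for the invariant laws. To our knowledge, the class of NRMs has not previously been characterized by an independence property.

Section 2 gives background, and Section 3 introduces the operations. Section 4 states the characterization, the exceptions and the lemmas behind them. Section 5 treats dependent measures. All proofs are in the Appendix.

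## 2 Background

This section recalls NRMs and defines the exceptional growth rate. The space $\mathbb X$ is standard Borel and is identified with a Borel subset of $[0,1]$. **All random probability measures are assumed to have no fixed atoms**, that is, $\mathbb P(\mu\{x\}>0)=0$ for every $x$.

### 2.1 Normalized random measures

**Definition (CRM and NRM).** A completely random measure (CRM) is a random measure
$$\tilde\mu=\alpha+\sum_i J_i\delta_{\xi_i},\qquad 0<\tilde\mu(\mathbb X)<\infty\ \text{ a.s.},$$
where $\alpha$ is a deterministic diffuse measure and the pairs $(J_i,\xi_i)$ form a Poisson process on $(0,\infty)\times\mathbb X$. Its mean measure $\nu$, the Lévy measure, charges no set $(0,\infty)\times\{x\}$. An NRM is a random probability measure with the law of $\tilde\mu/\tilde\mu(\mathbb X)$ for some CRM $\tilde\mu$.

We use the following known result.

**Lemma 1 (Splitting Theorem [Fic75]).** *Let $N$ be a point process on a standard Borel space $E$, a.s. finite on each of a sequence of sets increasing to $E$. Keep each point independently with probability $q\in(0,1)$. If the kept and rejected processes are independent, then $N$ is Poisson.*

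### 2.2 Growth of the number of clusters

**Definition (Logarithmic measure).** A random probability measure is *logarithmic* with constant $\theta\in(0,\infty)$ if, almost surely, it is discrete and its ranked weights $p_0\ge p_1\ge\cdots$ satisfy $-j^{-1}\log p_j\to1/\theta$.

The Dirichlet process with concentration $\theta$ is an example. Let $K_n$ denote the number of distinct values among $n$ observations.

**Lemma 2.** *If $\mu$ is logarithmic with constant $\theta$, then $K_n/\log n\to\theta$ almost surely.*

## 3 Operations

This section defines the operations, first on probability measures and then on sequences of log-weights.

### 3.1 Operations on random probability measures

**Definition (Conditioning).** Put $\mu_A=\mu(\cdot\cap A)/\mu(A)$, with $\mu_A=0$ if $\mu(A)=0$. We say that $\mu$ has *independent conditionals* if $\mu_A$ and $\mu_{A^c}$ are independent for every Borel set $A$.

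Nothing is assumed about the dependence between these two measures and the number $\mu(A)$.

**Definition (Subsampling).** Write $\mu=\mu^{\rm d}+\sum_ip_i\delta_{\xi_i}$ with $\mu^{\rm d}$ diffuse, and let the $\zeta_i$ be independent Bernoulli$(q)$ variables. The *kept part* is $q\mu^{\rm d}+\sum_i\zeta_ip_i\delta_{\xi_i}$, and the *rejected part* is the remainder of $\mu$. The normalized kept part is denoted $S^q(\mu)$. We say that $\mu$ *splits at $q$* if the two parts, each normalized, are independent. The zero measure is normalized to zero.

Both definitions extend to vectors $(\mu_1,\dots,\mu_d)$. Each coordinate is normalized separately, and an atom shared by several coordinates receives a single coin.

Every NRM has independent conditionals and splits. In general the first property implies the second.

**Lemma 3.** *Suppose a random probability measure, or a vector of them, has independent conditionals. Then a.s. no coordinate has finite support, and it splits at every $q\in(0,1)$.*

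### 3.2 Operations on configurations

**Definition (Configuration).** A configuration is a sequence $\omega=((x_i,\xi_i))_{i\ge0}$ with $x_0\le x_1\le\cdots$ and marks $\xi_i\in[0,1]$, taken modulo a common translation of the $x_i$. Its coordinates are the *gaps* $x_{i+1}-x_i$ and the marks, and we use the product topology. The shift $\sigma$ deletes the first point.

A discrete probability measure with infinitely many atoms gives a configuration through $x_i=-\log p_i$, with ties ordered by location. The configuration determines the measure. A law $\Pi$ on configurations is *unbounded* if $x_j\to\infty$ a.s. It is *logarithmic* if $x_j/j$ converges a.s. to a constant in $(0,\infty)$.

Let $S^q\Pi$ be the law obtained by keeping each point independently with probability $q$, so that $S^qS^{q'}=S^{qq'}$. For $a,b>0$ with $a+b\le1$, colour each point independently red with probability $a$ or blue with probability $b$, and otherwise discard it. We say that $\Pi$ *splits at $(a,b)$* if the red configuration $R$ and the blue configuration $B$ are independent. Each is taken modulo its own translation.

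**Lemma 4 (Properties of subsampling).** *Let $0<q\le1$.*

1. *If $S^q\Pi=S^q\Pi'$, then $\Pi=\Pi'$.*
2. *If $\Pi$ splits at one pair $(a,b)$, it splits at all pairs, and we simply say that it splits. In particular, $\Pi$ splits if and only if $S^q\Pi$ does.*
3. *The map $(q,\Pi)\mapsto S^q\Pi$ is weakly continuous. If $q_n\to q$ and $S^{q_n}\Pi_n\to\Pi$, then $\Pi_n$ converges to a law $\Pi'$ with $S^q\Pi'=\Pi$.*
4. *$\Pi$ is unbounded, or logarithmic, if and only if $S^q\Pi$ is.*

## 4 Characterization of NRMs

We first state the results and then the lemmas on which they rest.

### 4.1 Main results

**Theorem 1 (Dichotomy Theorem).** *Suppose $\mu$ has independent conditionals, or only that it splits at some $q\in(0,1)$. Then $\mu$ is an NRM or $\mu$ is logarithmic.*

The hypothesis and the growth condition can be stated in terms of the observations.

**Corollary 1.** *Let $X_1,X_2,\dots$ be exchangeable, with $X_1$ having a diffuse law. Suppose there is no constant $\theta\in(0,\infty)$ with $K_n/\log n\to\theta$ a.s. Then the directing measure is an NRM if and only if, for every Borel set $A$, the subsequence of observations in $A$ is independent of the subsequence outside $A$.*

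In particular, NRMs are the only power-law priors with the independence used in [CBD12]. The next theorem shows that no value of $\theta$ can be removed from the exceptional case.

**Theorem 2 (Exceptions at the Dirichlet rate).** *Let $\theta>0$, let $H$ be a diffuse probability measure, and let $0<\varepsilon<\min(\frac12,1-2^{-1/\theta})$. Then*
$$D(\mu)=e^{\theta\varepsilon^2}\int_0^\infty\prod_i\left(1-\varepsilon^2s^2p_i^2\right)\frac{s^{\theta-1}e^{-s}}{\Gamma(\theta)}\,ds$$
*is a probability density with respect to the law of the Dirichlet process with parameter $\theta H$. It is bounded above and away from zero, and it tends to $1$ uniformly as $\varepsilon\to0$. The resulting prior has independent conditionals and is logarithmic with constant $\theta$, but it is not an NRM.*

**Remark.** Formally, this prior has the signed Lévy density $\theta(1-\varepsilon^2t^2)t^{-1}e^{-t}$. The corresponding law of the jumps is signed, and becomes positive when the total mass is integrated out. Signed Lévy measures are familiar from quasi-infinitely divisible distributions [LPS18].

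One more condition gives a characterization at all growth rates. It is the normalized analogue of the condition in Mecke's characterization of Cox processes [Mec68].

**Theorem 3 (Characterization of all NRMs).** *A random probability measure $\mu$ is an NRM if and only if both of the following hold:*

1. *$\mu$ splits at some $q\in(0,1)$.*
2. *For every $q\in(0,1)$, $\mu$ has the law of $S^q(\mu^{(q)})$ for some random probability measure $\mu^{(q)}$.*

*In that case the law of the CRM is unique up to multiplying the CRM by a constant.*

Uniqueness up to scale was obtained for CRMs with finite mean in [CL23].

### 4.2 Reversing the subsampling operation

If $p_j\sim Cj^{-1/a}$, the constant $C$ supplies a scale and Theorem 1 reduces quickly to Lemma 1. In general no scale can be read from the weights. We instead create one by superposing many copies of the measure. Call $\Pi$ *divisible* if it is in the range of $S^q$ for every $q\in(0,1)$.

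**Lemma 5 (Reconstruction).** *Let $\mu$ be discrete with infinitely many atoms. If the law of its configuration splits and is divisible, then $\mu$ is an NRM, and its CRM is unique in law up to a constant factor.*

The main task is to deduce divisibility from splitting. For the rest of this section, $\Pi$ splits and points are coloured red or blue by fair coins. The idea is to reweight the blue configuration so that it becomes denser. By independence, the red configuration keeps its law, so it is exhibited as a subsample at a rate below $1/2$.

Let $\mathcal W$ be the set of measurable functions $w$ of the gaps that are bounded above and away from zero and satisfy $|\log w\circ\sigma-\log w|\le1$. Let $\mathbb P^w$ be the law of the coloured configuration reweighted in proportion to $w(B)$. Define
$$Z_n(w)=\mathbb E\,w(\sigma^nB),\qquad z_n=\inf_{w\in\mathcal W}\frac{Z_{n+1}(w)}{Z_n(w)}\in[e^{-1},1].$$
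Since $w\circ\sigma\in\mathcal W$ whenever $w\in\mathcal W$, the sequence $z_n$ is nondecreasing. Let $z$ be its limit.

**Lemma 6 (Extension).** *There is a law $\Pi'$ with $\Pi=S^{2z/(1+z)}\Pi'$. Moreover, there are $v_n\in\mathcal W$ such that the law of $B$ under $\mathbb P^{v_n}$ converges to $S^{1/(1+z)}\Pi'$.*

This is useful when $z<1$. To find out when that happens, we show that the configuration follows a deterministic profile, even after reweighting. For a nondecreasing sequence $y$, put $y(t)=y_{\lfloor t\rfloor}$. For $\lambda>1$, let $\mathcal N_y(\lambda,K)$ be the set of configurations having a translate with
$$y(j/\lambda)\le x_j\le y(\lambda j)\qquad\text{for all }j\ge K.\tag{1}$$

**Lemma 7 (Profile).** *There is a deterministic nondecreasing sequence $y$, with $y_0=0$, such that for every $\lambda>1$:*

1. *Almost surely $R\in\mathcal N_y(\lambda,K)$ for some $K$.*
2. *There are $\varepsilon\in(0,1]$ and $K$ such that $\mathbb P^w(B\in\mathcal N_y(\lambda,K))\ge\frac12$ for all $w\in\mathcal W$ with $|\log w\circ\sigma-\log w|\le\varepsilon$.*

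The next lemma is deterministic. It is the only step that uses the growth rate.

**Lemma 8 (Drift).** *Let $0=y_0\le y_1\le\cdots\to\infty$, and suppose $y_j/j$ has no limit in $(0,\infty)$. Then there are $\lambda>1$ and $\delta>0$ with the following property. For every $K$ there are arbitrarily large $n$ for which some bounded continuous function $L$ of the gaps satisfies*
$$|L-L\circ\sigma|\le1\ \text{ everywhere},\qquad L-L\circ\sigma^n\ge\delta n\ \text{ on }\mathcal N_y(\lambda,K).$$

**Lemma 9 (Strict extension).** *If $\Pi$ splits, is unbounded and is not logarithmic, then $z<1$.*

## 5 Dependent NRMs

This section extends the characterization from one measure to a dependent family.

**Definition (Normalized completely random vector).** Let the pairs $(\mathbf J_i,\xi_i)$ form a Poisson process on $([0,\infty)^d\setminus\{0\})\times\mathbb X$, such that each $\tilde\mu_j=\sum_iJ_{ij}\delta_{\xi_i}$ is a CRM. A normalized completely random vector is a vector with the law of $(\tilde\mu_j/\tilde\mu_j(\mathbb X))_{j\le d}$.

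This class contains the models built from independent CRMs by superposition and subsampling in [CBD12], as well as those of [LNP14, GL17].

**Theorem 4 (Characterization of dependent NRMs).** *Let $\mu_1,\dots,\mu_d$ be jointly distributed discrete random probability measures, none of them logarithmic. The vector $(\mu_1,\dots,\mu_d)$ has independent conditionals if and only if it is a normalized completely random vector.*

Theorem 1 gives each coordinate a total mass, but these masses must be chosen jointly. We do this with the following lemma, which says that reweighting the normalized measure can fix the scale of its CRM.

**Lemma 10 (Localization of the scale).** *Let $\tilde\mu$ be a discrete CRM with ranked jumps $J_0\ge J_1\ge\cdots$, whose normalization is not logarithmic. There are a constant $s>0$, indices $k_n$ and bounded positive functions $w_n$ of the normalized measure such that $J_{k_n}\to s$ in probability under the laws reweighted by $w_n$.*

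**Remark.** Theorem 3 decides which logarithmic measures with independent conditionals are NRMs. We do not parametrize all the others. In particular, we do not know whether each of them comes from a signed Lévy measure.

## Appendix: Proofs

**Proof of Lemma 1.** We recall the argument, which needs no moments. By restriction, assume $N$ is finite. Put $\Lambda(h)=-\log\mathbb E\prod_{x\in N}(1-h(x))$ for $0\le h\le\frac12$. Independence gives
$$\Lambda(qh+(1-q)h')=\Lambda(qh)+\Lambda((1-q)h').$$
So $\Lambda$ is additive on uniformly small functions. It is also monotone and continuous along monotone sequences. Hence $\Lambda(h)=\int h\,d\nu$ for small $h$, where $\nu$ is a finite measure. The generating function of the counts in any finite partition therefore agrees with that of independent Poisson variables on an open subset of the unit cube, and so everywhere. ∎

**Proof of Lemma 2.** Condition on $\mu$ and fix $s>0$. There are $(\theta s+o(1))\log n$ atoms of weight at least $n^{-s}$, and the others have total weight $n^{-s+o(1)}$. For $s<1$, the probability that one of the former is absent from the first $n$ observations is $O(\log n)\exp(-n^{1-s})$. For $s>1$, the probability that the $n$th observation is an atom of weight below $n^{-s}$ is summable in $n$. Apply Borel–Cantelli and let $s\to1$. ∎

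**Proof of Lemma 3.** Let $\mu^*$ be an independent copy of $\mu$. Since there are no fixed atoms, $\mu$ and $\mu^*$ a.s. share no atom.

Suppose $\mu$ has finite support with positive probability. Disjoint finite sets can be separated by a finite union of dyadic intervals, and there are countably many such unions. So for one of them, $A$, we have $\mathbb P(\mu(A^c)=0,\ \mu^*(A)=0)>0$. The disjoint events $\{\mu_A=0\}$ and $\{\mu_{A^c}=0\}$ then both have positive probability, contradicting independence.

Next, form $A_m$ by including each dyadic cell of length $2^{-m}$ independently with probability $q$. Condition on $\mu$ and $\mu^*$. Any finite set of their atoms eventually lies in distinct cells. For bounded $f$, the integral $\int_{A_m}f\,d\mu^{\rm d}$ has mean $q\int f\,d\mu^{\rm d}$ and variance at most $\|f\|_\infty^2\max_I\mu^{\rm d}(I)$, where $I$ ranges over the cells. This variance tends to zero.

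Thus the restrictions of $\mu$ and $\mu^*$ to $A_m$ and $A_m^c$ converge jointly in law to their kept and rejected parts, with independent coins for $\mu$ and $\mu^*$. The limits are a.s. nonzero, so the convergence survives normalization. For bounded continuous $F,G$, the hypothesis gives
$$\mathbb E[F(\mu_{A_m})G(\mu_{A_m^c})]=\mathbb E[F(\mu_{A_m})G(\mu^*_{A_m^c})].$$
Letting $m\to\infty$ proves splitting. For a vector, apply the finite support argument to each coordinate and the limit argument to all coordinates together. ∎

**Proof of Lemma 4.** Let $F$ and $G$ be bounded functions of the first $k$ points.

(1) We have
$$S^a\Pi(F)=a^k\sum_{0\le i_1<\dots<i_k}(1-a)^{i_k+1-k}\,\mathbb E_\Pi F(\omega_{i_1},\dots,\omega_{i_k}).\tag{2}$$
This is analytic on $|1-a|<1$. The law $S^q\Pi$ determines it for $0<a\le q$, and hence at $a=1$.

(2) Read the colours until red and blue have each occurred at least $k$ times. Then
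$$\mathbb E[F(R)G(B)]=\sum_u c_u\,a^{i(u)}b^{j(u)}(1-a-b)^{l(u)}.$$
Here $u$ ranges over the possible words read, the exponents count its three kinds of letter, and the $c_u$ are uniformly bounded and independent of $(a,b)$. The length of the word has an exponential moment. So the series converges uniformly in a complex neighbourhood of each point of the open triangle $a,b>0$, $a+b<1$.

Hence $\mathrm{Cov}(F(R),G(B))$ is analytic on that triangle. If $\Pi$ splits at $(a_0,b_0)$, further subsampling shows that the covariance vanishes on $(0,a_0]\times(0,b_0]$, and therefore on the triangle. It also vanishes when $a+b=1$, because the law of the word is continuous in total variation. The last assertion follows since the pair $(a,b)$ for $S^q\Pi$ corresponds to $(qa,qb)$ for $\Pi$.

(3) For continuous $F$, each term of (2) is continuous in $(a,\Pi)$. The series converges uniformly in $\Pi$ and in $a$ bounded away from zero, which gives continuity. For $F\ge0$, we have $S^{q_n}\Pi_n(F)\ge q_n^k\,\Pi_n(F)$, so $(\Pi_n)$ is tight. Every limit point $\Pi'$ satisfies $S^q\Pi'=\Pi$, and there is only one by part 1.

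(4) The index of the $j$th kept point is a.s. asymptotic to $j/q$, and $x$ is monotone. ∎

**Proof of Lemma 5.** Let $\Pi$ be the law of the configuration, and let $S^{1/m}\Pi_m=\Pi$. By Lemma 4, $\Pi_m$ is unique, splits, and equals $S^{m/(m+1)}\Pi_{m+1}$.

Colour a sample from $\Pi_m$ uniformly with colours $0,\dots,m-1$. Each colour class has law $\Pi$, so $\sum e^{-x_i}$ is finite on each class. Choose the translate for which this sum is $1$ on class $0$. Let $N_l$ be the point process of pairs $(e^{-x_i},\xi_i)$ in class $l$, and let $t_l$ be the sum of its jumps. These laws are consistent in $m$, so they define an infinite exchangeable sequence $N_1,N_2,\dots$.

By de Finetti's theorem, the empirical distributions of $t_3,t_5,\dots$ and of $t_4,t_6,\dots$ converge a.s. to the same probability measure on $(0,\infty)$. Let $\tau$ be its lower median, and let $\hat N_l$ be $N_l$ with all jumps divided by $\tau$.

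Now $\hat N_1$ is a function of $(N_1,N_3,\dots)$ that is unchanged by a common rescaling of the jumps. Likewise, $\hat N_2$ is such a function of $(N_2,N_4,\dots)$. These two sequences, each taken modulo its own rescaling, are independent. Indeed, for their first $m$ terms this is the splitting of $\Pi_{2m+1}$, with odd colours as red and nonzero even colours as blue. So $\hat N_1$ and $\hat N_2$ are independent.

Given $N_1+N_2$ and $(N_l)_{l\ge3}$, the colours $1$ and $2$ are assigned by fair coins. Since $\tau$ depends only on $(N_l)_{l\ge3}$, Lemma 1 applies to $\hat N_1+\hat N_2$. Thus $\hat N_1$ is Poisson, and its normalized measure has the law of $\mu$.

For uniqueness, suppose $\mu$ comes from a CRM $\tilde\mu$ with Lévy measure $\nu$. Then $\Pi_m$ comes from $m\nu$. The $N_l$ are therefore independent copies of the jump process of $\tilde\mu$, all rescaled by one random factor. Hence $\hat N_1$ has the law of the jump process of $\tilde\mu/t$, where $t$ is the lower median of $\tilde\mu(\mathbb X)$. But the law of $\hat N_1$ depends only on $\Pi$. ∎

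**Proof of Lemma 6.** Choose $w_n\in\mathcal W$ with $Z_{n+1}(w_n)/Z_n(w_n)\to z$. Put $v_n=w_n\circ\sigma^n$ and $\mathbb P_n=\mathbb P^{v_n}$. For fixed $n$, abbreviate $Z_i=Z_i(w_n)$.

Let $h_m$ be the $\mathbb P$-expectation of $w_n$ at the configuration consisting of $\omega_m$ and all later blue points. Conditioning on the position of the $(i+1)$th blue point gives
$$Z_i=\sum_{m\ge i}\binom mi2^{-m-1}h_m.$$
Let $k$ be the number of red points before the $(n+1)$th blue point. Then $\mathbb P_n(n+k=m)=\binom mn2^{-m-1}h_m/Z_n$. The identities
$$(m-n)\binom mn=(n+1)\binom m{n+1},\qquad\frac n{m-n+1}\binom mn=\binom m{n-1}$$
give
$$\mathbb E_nk=(n+1)\frac{Z_{n+1}}{Z_n},\qquad\mathbb E_n\frac n{k+1}\le\frac{Z_{n-1}}{Z_n}\le\frac1{z_{n-1}}.$$
With $Y=(k+1)/n$, the nonnegative variable $Y/z+z/Y-2$ therefore has mean tending to zero. So $k/n\to z$ in probability under $\mathbb P_n$.

The density of $\mathbb P_n$ depends only on $\omega$, on $k$, and on the colours from index $n+k$ onward. Consequently, given $\omega$ and $k$, the first $n+k$ colours are a uniformly random arrangement of $k$ reds and $n$ blues.

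Let $\Pi_n$ be the law of $\omega$ under $\mathbb P_n$, and put $u=z/(1+z)$. For each fixed $j$, the joint law of $\omega$ and the first $j$ colours is then within $o(1)$, in total variation, of $\Pi_n\otimes\mathrm{Bernoulli}(u)^{\otimes j}$. Letting $n\to\infty$ and then $j\to\infty$, we obtain
$$\mathbb E_nF(R)-S^u\Pi_n(F)\to0,\qquad\mathbb E_nF(B)-S^{1-u}\Pi_n(F)\to0\tag{3}$$
for every bounded function $F$ of finitely many points.

Since $R$ and $B$ are independent under $\mathbb P$, the law of $R$ under every $\mathbb P_n$ is $S^{1/2}\Pi$. By (3) and Lemma 4(3), $\Pi_n\to\Pi'$ with $S^u\Pi'=S^{1/2}\Pi$. As $2u\le1$, Lemma 4(1) gives $\Pi=S^{2u}\Pi'$. The second limit in (3) gives the remaining assertion. ∎

**Proof of Lemma 7.** The relation $x\in\mathcal N_y(\lambda,K)$ depends only on the gaps of $x$ and $y$. It is measurable, being equivalent to $y(i/\lambda)-x_i\le y(\lambda j)-x_j$ for all $i,j\ge K$.

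Let $\beta_m$ be the number of blue points among the first $m$. Let $E(\eta,m_0)$ be the event that $|\beta_m-m/2|\le\eta m$ for all $m\ge m_0$. On this event, for $j\ge m_0$, the $j$th point of either colour has position between $j/(\frac12+\eta)$ and $j/(\frac12-\eta)$. Thus, if $(1+2\eta)/(1-2\eta)<\lambda_1$, there is a deterministic $K_1$ such that
$$R\in\mathcal N_B(\lambda_1,K_1)\quad\text{and}\quad B\in\mathcal N_R(\lambda_1,K_1)\qquad\text{on }E(\eta,m_0).\tag{4}$$

By the strong law, almost surely, for every rational $\lambda>1$ there is a $K$ with $R\in\mathcal N_B(\lambda,K)$. Since $R$ and $B$ are independent, Fubini's theorem lets us replace $B$ by a fixed sequence $y$. This proves part 1.

For part 2, put $\lambda_1=\lambda^{1/3}$, choose $\eta\in(0,\frac12)$ as above, and set $\varepsilon=\eta^2/2$. For the weights in question,
$$w(B)\le e^{\varepsilon m}w(\sigma^{\beta_m}B)\le e^{2\varepsilon m}w(B).$$
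The configuration $\sigma^{\beta_m}B$ consists of the blue points after the first $m$ points, so it is independent of the first $m$ colours under $\mathbb P$. Hoeffding's inequality now gives
$$\mathbb P^w(|\beta_m-m/2|>\eta m)\le2e^{2\varepsilon m-2\eta^2m}=2e^{-\eta^2m}.$$
Hence $\mathbb P^w(E(\eta,m_0))\ge\frac34$ for some $m_0$ independent of $w$.

The law of $R$ is unaffected by $w$. After increasing $K_1$, we therefore also have $\mathbb P^w(R\in\mathcal N_y(\lambda_1,K_1))\ge\frac34$. On the intersection of the two events, (4) gives $B\in\mathcal N_y(\lambda_1^3,K)$ for a deterministic $K$. The third factor of $\lambda_1$ absorbs the rounding. ∎

**Proof of Lemma 8.** For $c>0$ and an integer $M$, both chosen below, define
$$\phi(i,j)=\min_{i\le l\le j}\Big\{l-i+\frac{x_j-x_l}c\Big\},\qquad L=\frac1M\sum_{j=0}^{M-1}\phi(0,j).$$
Then $0\le\phi(i,j)\le j-i$ and $\phi(i,j)\circ\sigma=\phi(i+1,j+1)$. Considering $l\le n$ and $l\ge n$ separately shows that
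$$\phi(0,n)\le\phi(0,j)-\phi(n,j)\le n\qquad(j\ge n).\tag{5}$$
Rearranging the sums gives $L-L\circ\sigma^n=U-V$, where
$$U=\frac1M\sum_{j=n}^{M+n-1}\big[\phi(0,j)-\phi(n,j)\big],\qquad V=\frac1M\sum_{j=0}^{n-1}\big[\phi(0,M+j)-\phi(0,j)\big].$$
For $n=1$, both lie in $[0,1]$, so $|L-L\circ\sigma|\le1$. From now on, $x$ is a translate satisfying (1). In particular $x_K\ge0$.

*Case 1: $\ell=\liminf y_j/j$ is finite.* There is a $\kappa\in(0,1)$ such that, for arbitrarily large $r$, some $c>0$ satisfies
$$\ell\le\kappa c,\qquad y_r-y_i\ge c(r-i)\quad(0\le i\le r).\tag{6}$$
Indeed, if $\ell<\limsup y_j/j$, fix $c$ strictly between them and let $r$ be a record time of the unbounded sequence $y_j-cj$. Otherwise $\ell=0$, and we may take any $r$ with $y_r>y_{r-1}$, together with $c=(y_r-y_{r-1})/r$.

Choose $\lambda>1$ so that $\delta=\lambda^{-3}-\lambda^2\kappa>0$. Given $K$, take $r$ large as in (6) and put $n=\lceil\lambda r\rceil$. Then $x_n\ge y_r$. For $K\le l\le r/\lambda$, (1) and (6) give
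$$l+(x_n-x_l)/c\ge l+r-\lambda l\ge r/\lambda.$$
For $l<K$, the left side is at least $r-\lambda K\ge r/\lambda$. For $r/\lambda<l\le n$, it is at least $l$. So (5) gives $U\ge\phi(0,n)\ge r/\lambda\ge\lambda^{-3}n$, for every $M$.

For $M\ge K$, taking $l=K$ in the definition of $\phi$ gives
$$V\le\frac nM\Big(K+\frac{y(\lambda(M+n))}c\Big).$$
Since $\liminf_My(\lambda(M+n))/M\le\lambda\ell\le\lambda\kappa c$, we can choose $M$ so that this bound is at most $\lambda^2\kappa n$. Then $U-V\ge\delta n$.

*Case 2: $y_j/j\to\infty$.* Take $\lambda=1.01$ and any $n\ge100(K+1)$. There are arbitrarily large $r$ with $y_j/j\le y_r/r$ for $1\le j\le r$. Take such an $r$, large in terms of $n$, and put $c=2y_r/r$ and $M=\lceil\lambda r\rceil$.

For $l\le3n$, we have $x_l\le y(3\lambda n)\le c$. For $3n\le l\le r/\lambda$, we have $x_l/c\le\lambda l/2\le l-n$. Thus
$$x_l/c\le1+(l-n)_+\qquad(l\le r/\lambda).\tag{7}$$

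If $j\ge M$, then $x_j/c\ge r/2$, so (7) yields $\phi(0,j)\ge r/2-1$. Hence $V\ge n(r/2-1-n)/M\ge0.49\,n$.

If $n\le j\le r/\lambda$, then $\phi(0,j)\le K+x_j/c$, while (7) yields $\phi(n,j)\ge x_j/c-1$. The corresponding summands of $U$ are at most $K+1\le0.01\,n$. There are at most $M+n-r/\lambda\le0.03\,M$ other summands, each at most $n$. So $U\le0.04\,n$, and $-L$ has the required properties with $\delta=0.4$. ∎

**Proof of Lemma 9.** Take $y$ from Lemma 7. By Lemmas 7(1) and 4(4), $y_j\to\infty$ and $y_j/j$ has no limit in $(0,\infty)$. Choose $\lambda,\delta$ by Lemma 8, then $\varepsilon,K$ by Lemma 7(2), and then $n,L$ by Lemma 8. Put $w=e^{\varepsilon L}\in\mathcal W$. Applying Lemma 7(2) to $w\circ\sigma^n$ gives
$$\begin{aligned}Z_0(w)&\ge e^{\varepsilon\delta n}\,\mathbb E\big[w(\sigma^nB);\,B\in\mathcal N_y(\lambda,K)\big]\\&\ge\tfrac12e^{\varepsilon\delta n}Z_n(w)\\&\ge\tfrac12e^{\varepsilon\delta n}z_0\cdots z_{n-1}\,Z_0(w).\end{aligned}$$
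This holds for arbitrarily large $n$, so $z\le e^{-\varepsilon\delta}<1$. ∎

**Proof of Theorem 1.** By Lemma 3, we may assume that $\mu$ splits at some $q$. Let $\mu'$ and $\mu''$ be its normalized kept and rejected parts. The event $\{\mu^{\rm d}\ne0\}$ is determined by either of them, so it has probability $0$ or $1$.

Suppose it has probability $1$, and put $\tilde\mu=\mu/\mu^{\rm d}(\mathbb X)$. The kept and rejected parts of $\tilde\mu$ are $q\mu'/(\mu')^{\rm d}(\mathbb X)$ and $(1-q)\mu''/(\mu'')^{\rm d}(\mathbb X)$, which are independent. The diffuse part of $\tilde\mu$ is a function of each, so it is deterministic. The atoms form a Poisson process by Lemma 1. Thus $\mu$ is an NRM.

Now suppose $\mu$ is discrete and not logarithmic. It has infinitely many atoms a.s., since otherwise the disjoint events $\{\mu'=0\}$ and $\{\mu''=0\}$ would both have positive probability. The law $\Pi$ of its configuration splits, is unbounded and is not logarithmic. Let
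$$q_*=\inf\{a\in(0,1]:\ \Pi\text{ is in the range of }S^a\}.$$
If $q_*>0$, Lemma 4(3) gives a law $\Pi_*$ with $\Pi=S^{q_*}\Pi_*$. By Lemma 4, $\Pi_*$ also splits, is unbounded and is not logarithmic. Lemmas 6 and 9 then put $\Pi_*$ in the range of $S^a$ for some $a<1$, contradicting the definition of $q_*$. Hence $q_*=0$, so $\Pi$ is divisible and Lemma 5 applies. ∎

**Proof of Corollary 1.** The directing measure $\mu$ has no fixed atoms, because $X_1$ has a diffuse law. Given $\mu$, the two subsequences are independent i.i.d. sequences from $\mu_A$ and $\mu_{A^c}$, with a subsequence empty when its measure is zero. Each subsequence determines its measure a.s. So the subsequences are independent exactly when the measures are. Apply Theorem 1 and Lemma 2. ∎

**Proof of Theorem 2.** Let $\gamma=\sum_iJ_i\delta_{\xi_i}$ be the gamma CRM with Lévy measure $\nu=\theta t^{-1}e^{-t}dt\,H(dx)$. Its total mass is Gamma$(\theta,1)$ and is independent of its normalization $\mu$, which is the Dirichlet process. Put
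$$W_A=\prod_{\xi_i\in A}(1-\varepsilon^2J_i^2).$$
For any $\nu$-integrable $h$, the product $\prod_i(1+h(J_i,\xi_i))$ is integrable with mean $\exp\int h\,d\nu$. Hence $\mathbb EW_{\mathbb X}=e^{-\theta\varepsilon^2}$, and $D(\mu)=e^{\theta\varepsilon^2}\mathbb E[W_{\mathbb X}\mid\mu]$ has mean $1$.

Since $1+u^2\le e^u$ for $u\ge0$,
$$\Big|\prod_i(1-\varepsilon^2s^2p_i^2)-1\Big|\le\prod_i(1+\varepsilon^2s^2p_i^2)-1\le e^{\varepsilon s}-1.$$
Therefore $|e^{-\theta\varepsilon^2}D-1|\le(1-\varepsilon)^{-\theta}-1<1$, which proves the claims about $D$. By absolute continuity, the new prior has no fixed atoms and is logarithmic with constant $\theta$.

Under the new prior, the expectation of $F(\mu_A)G(\mu_{A^c})$ is
$$e^{\theta\varepsilon^2}\,\mathbb E[W_AF(\mu_A)]\;\mathbb E[W_{A^c}G(\mu_{A^c})].$$
This factorization proves that it has independent conditionals.

It remains to show that the prior is not an NRM. Let $m_k(q)$ be the expected sum of the $k$th powers of the weights of $S^q(\mu)$. For a discrete NRM, the identity $t^{-k}=\Gamma(k)^{-1}\int_0^\infty u^{k-1}e^{-ut}du$ and the Mecke formula give
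$$\frac{m_k(q)}q=\frac1{\Gamma(k)}\int_0^\infty e^{-q\psi(u)}u^{k-1}\kappa_k(u)\,du,\qquad0<q\le1.\tag{8}$$
Here $\psi(u)$ and $\kappa_k(u)$ are the integrals of $1-e^{-ut}$ and $t^ke^{-ut}$ against its Lévy measure. Thus $m_k(q)/q$ is the Laplace transform of a positive measure.

For the new prior, perform the same calculation on $\gamma$ with the factor $e^{\theta\varepsilon^2}W_{\mathbb X}$ inserted. Fubini's theorem applies because this factor is integrable. We obtain (8) with
$$\psi(u)=\theta\Big[\log(1+u)-\varepsilon^2+\frac{\varepsilon^2}{(1+u)^2}\Big],\qquad\kappa_k(u)=\frac{\theta\,\Gamma(k)}{(1+u)^k}\Big[1-\frac{\varepsilon^2k(k+1)}{(1+u)^2}\Big].$$
As $2\varepsilon^2<1$, the function $\psi$ is an increasing bijection of $[0,\infty)$. Choose $k$ with $\varepsilon^2k(k+1)>1$, so that $\kappa_k<0$ near zero. Substituting $v=\psi(u)$ shows that $m_k(q)/q$ is the absolutely convergent Laplace transform of a signed measure that is negative near zero. By uniqueness of Laplace transforms, the prior is not an NRM. ∎

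**Proof of Theorem 3.** An NRM with characteristics $(\alpha,\nu)$ splits, and it is the $q$-subsample of the NRM with characteristics $(\alpha/q,\nu/q)$.

Conversely, suppose both conditions hold. By the proof of Theorem 1, either $\mu$ is an NRM with a nonzero diffuse part, or it is discrete with infinitely many atoms. In the first case, any CRM $\tilde\mu$ representing it satisfies $\tilde\mu/\alpha(\mathbb X)=\mu/\mu^{\rm d}(\mathbb X)$ in law, which gives uniqueness. In the second case, each $\mu^{(q)}$ is also discrete with infinitely many atoms. So the configuration law of $\mu$ is divisible, and Lemma 5 applies. ∎

**Proof of Lemma 10.** Let $\rho$ be the jump marginal of the Lévy measure. For $Q>0$, let $\Gamma_Q$ be the configuration law of Poisson jumps with mean measure $Q\rho$, using the marks $\xi_i=J_i/(1+J_i)$. These marks record the actual jump sizes. We have $S^q\Gamma_Q=\Gamma_{qQ}$. Each $\Gamma_Q$ splits, is unbounded and is not logarithmic.

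Write $Q\leadsto Q'$ if $\Gamma_{Q'}$ is a weak limit of reweightings of $\Gamma_Q$ by functions of the gaps, each bounded above and away from zero. By $L^1$ approximation, these functions may be taken continuous. Reweighting by a fixed such function is weakly continuous, so the relation is transitive. The set $\mathcal Q=\{Q\ge1:1\leadsto Q\}$ is closed, since $Q\mapsto\Gamma_Q$ is continuous.

Apply Lemmas 6 and 9 to $\Pi=\Gamma_{2Q}$. Lemma 4(1) identifies $\Pi'$ as $\Gamma_{Q(1+z)/z}$, so $Q\leadsto Q/z$ for some $z<1$. Thus $\mathcal Q$ has no largest element. Being closed and nonempty, it is unbounded.

Let $s(a)=\sup\{t:\rho[t,\infty)\ge a\}\in(0,\infty)$, and fix a continuity point $a>0$ of this monotone function. Under $\Gamma_Q$, the jump $J_k$ has the law of $s((E_0+\dots+E_k)/Q)$, with independent standard exponentials $E_i$ [FK72]. So $J_{\lfloor aQ\rfloor}\to s(a)$ in probability as $Q\to\infty$. Take $Q_n\to\infty$ in $\mathcal Q$, put $k_n=\lfloor aQ_n\rfloor$, and choose for each $n$ a reweighting of $\Gamma_1$ sufficiently close to $\Gamma_{Q_n}$. ∎

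**Proof of Theorem 4.** A normalized completely random vector clearly has independent conditionals. For the converse, write $\boldsymbol\mu=(\mu_1,\dots,\mu_d)$.

*Colouring.* Colour the atoms independently. Use two colours $\mathsf r,\mathsf r'$ with probability $1/4$ each, and colours $\mathsf b_j,\mathsf b_j'$, for $j\le d$, with probability $1/(4d)$ each. For a set $C$ of colours, let $[C]$ be the restriction of $\boldsymbol\mu$ to those colours, with each coordinate normalized and the colours recorded. By Lemma 3, $[C]$ and $[C^c]$ are independent. It follows that the variables $[C]$ for disjoint sets of colours are mutually independent.

*Fixing the scales.* By Theorem 1, each $\mu_j$ comes from a CRM $\tilde\mu_j$. Apply Lemma 10 to its subsample at rate $1/(4d)$, and rescale $\tilde\mu_j$ so that $s=1$. This gives functions $w_{j,n}$ and indices $k_{j,n}$. Let $\mathbb P_n$ have density proportional to
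$$\prod_{j\le d}w_{j,n}([\mathsf b_j]_j)\,w_{j,n}([\mathsf b_j']_j),$$
where the outer subscript selects the $j$th coordinate. Let $g_j$ and $g_j'$ be the ranked $\mu_j$-weights of index $k_{j,n}$ within the colours $\mathsf b_j$ and $\mathsf b_j'$. Let $m_j$ be the $\mu_j$-mass of the colours $\mathsf r,\mathsf r'$ together, and put $T_j=m_j/g_j$ and $T_j'=m_j/g_j'$.

The pair $(T_j,T_j')$ is a function of the $j$th coordinate of $[\mathsf r,\mathsf r',\mathsf b_j,\mathsf b_j']$, which is independent of the other factors of the density. Its law can therefore be computed by colouring $\tilde\mu_j$. In that model the numerator has a fixed law on $(0,\infty)$, and both denominators tend to $1$ in probability. Hence $\log T_j$ is tight and $T_j/T_j'\to1$ in probability under $\mathbb P_n$.

*Passing to the limit.* Let $V$ be $[\mathsf r,\mathsf r']$ with the colours erased. List its atoms measurably, so that $V$ takes values in $\ell^1(\mathbb N;\mathbb R^d)\times[0,1]^{\mathbb N}$, and let $\zeta$ be the sequence of their colours. Under every $\mathbb P_n$:

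- $V$ has the law of $S^{1/2}(\boldsymbol\mu)$.
- $\zeta$ is a sequence of fair coins, independent of $(V,T,T')$.
- The vectors $(T_jV_j|_{\zeta=\mathsf r})_j$ and $(T_j'V_j|_{\zeta=\mathsf r'})_j$ are independent.

For the third property, these vectors are functions of $[\mathsf r,\mathsf b_1,\dots,\mathsf b_d]$ and $[\mathsf r',\mathsf b_1',\dots,\mathsf b_d']$ respectively, and the density factorizes in the same way.

Both vectors are continuous functions of $(V,T,T',\zeta)$ for the weak topology on measures. So all three properties pass to a subsequential limit in law, in which $T=T'\in(0,\infty)^d$. By Lemma 1, the atoms of $(T_jV_j)_j$ then form a Poisson process, with mean measure $\nu$, say. Let $\boldsymbol\mu^*$ be the normalized completely random vector with mean measure $2\nu$. We have shown that $S^{1/2}(\boldsymbol\mu)$ and $S^{1/2}(\boldsymbol\mu^*)$ have the same law.

*Cancelling the subsampling.* Given $\boldsymbol\mu$, draw an i.i.d. sequence from each coordinate. Scan these sequences in turn until each has produced $k$ values at kept atoms, tossing the Bernoulli$(q)$ coin of an atom when it is first met. This yields $k$ observations from each coordinate of $S^q(\boldsymbol\mu)$, and at most $kd$ of the tosses succeed.

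The expectation of a bounded function of these observations is therefore
$$\sum_uc_u\,q^{i(u)}(1-q)^{l(u)}.$$
The sum is over coin words with $i(u)\le kd$ successes and $l(u)$ failures, and the $c_u$ are uniformly bounded and independent of $q$. The number of words with $l$ failures is polynomial in $l$, so the sum is analytic on $|1-q|<1$. The sums for $\boldsymbol\mu$ and $\boldsymbol\mu^*$ agree for $0<q\le\frac12$, and hence at $q=1$. Thus $\boldsymbol\mu$ and $\boldsymbol\mu^*$ have the same law. ∎
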